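# ASYMPTOTICS OF SLICED INVERSE REGRESSION WITH DATA-DRIVEN SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ng (1995) proved asymptotic normality of the slicing estimator of $E\{\mathrm{Cov}(x|y)\}$ when the slices have a common size chosen in advance. We determine when their limit survives an arbitrary data-driven choice of the slices. The observations are i.i.d., and $x$ has fixed dimension, has a finite fourth moment and is not a function of $y$. Suppose that the slicing is selected from $N$ candidates with slice sizes between $a$ and $b$, where $4\le 2a\le b\le n/2$. The large-slice normal limit holds for every such selection if and only if $\min\{\log 2N,n/a\}=o(a)$ and $\omega(b/n)=o(n^{-1/4})$. Here $\omega$ is the $L^2$ modulus of continuity of the inverse regression curve on the quantile scale. Under conditions of the same form on $\omega$, we also obtain a functional limit theorem in the size of equal slices, and the exact first-order bias of the trace under least squares slicing with minimum size $a\to\infty$, $a=o(n)$.

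*Key words and phrases:* Adaptive slicing, asymptotics, dimension reduction, modulus of continuity, selection bias, sliced inverse regression.

## 1. Introduction

Sliced inverse regression (SIR) was introduced by Li (1991) for the model

$$y=f(\beta_1^\top x,\ldots,\beta_K^\top x,e),\tag{1.1}$$

where $x\in R^p$, the link $f$ is unknown and the error $e$ is independent of $x$. Under Li's linearity condition, directions in the span of the $\beta$'s can be recovered from $\mathrm{Cov}(x)$ and

$$\Lambda=E\{\mathrm{Cov}(x|y)\}.\tag{1.2}$$

To estimate $\Lambda$, one sorts the sample by $y$, cuts it into slices and averages the within-slice covariance matrices.

Hsing and Carroll (1992) proved asymptotic normality for slices of two observations. Zhu and Ng (1995) extended this to any fixed slice size $c$, and to $c\to\infty$ at rates below $\sqrt n$, under variation and tail conditions on $E(x|y)$. Later work treats growing dimension (Zhu, Miao and Peng (2006), Lin, Zhao and Liu (2018)), sliced average variance estimation (Li and Zhu (2007)) and the randomness of sample-quantile slices (Portier (2014)). For related rank estimators of Sobol' indices, Klein and Rochet (2023) reach the efficient variance under Lipschitz conditions. Chhaibi, Gamboa and Pellegrini (2026) prove, for bounded variables, a central limit theorem with a bias term and no smoothness assumption.

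In these results the grouping of the observations does not depend on the $x_i$. Often, however, the slices are chosen by looking at the data. Wang (2022) and Xu, Wang and Zhu (2024) optimize particular penalized criteria over slicings and study the resulting estimators. Wang, Jiang and Liu (2017) prove consistency of a dependence measure maximized over all slicings with at least $\sqrt n$ points per slice. Cook and Zhang (2014) combine several slice sizes. Selection is known to bias variance estimates (Fan, Guo and Hao (2012)), and for sub-Gaussian statistics a choice among $N$ costs at most a factor of order $\sqrt{\log N}$ (see Russo and Zou (2016)). We know of no result that says how much selection the normal limit of SIR tolerates.

Theorem 1 answers this question by a necessary and sufficient condition, for each distribution with $E\|x\|^4<\infty$ and $\Lambda\ne0$. Theorem 2 strengthens the two normal limits of Zhu and Ng to a single limit that is uniform in $c$. Theorem 3 identifies the bias of least squares slicing and shows that its critical minimum slice size is $\sqrt n$.

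## 2. Assumptions and Main Results

Throughout, the pairs $(y_i,x_i)$ are i.i.d., their law does not depend on $n$, and

$$E\|x\|^4<\infty,\qquad \Lambda\neq0.\tag{2.1}$$

Norms are Euclidean or Frobenius. Put $m(y)=E(x|y)$, $\varepsilon=x-m(y)$ and $V=\mathrm{Cov}(x|y)$.

The distribution function $F$ of $y$ is arbitrary, and ties are broken at random. Formally, let $U=F(y-)+\eta\{F(y)-F(y-)\}$ with $\eta$ an independent uniform variable. Then $U$ is uniform and $y=F^{-1}(U)$ almost surely. We label the sample so that $U_1<\cdots<U_n$. Define

$$g(u)=m(F^{-1}(u)),\qquad \omega^2(t)=\sup_{0\le h\le t\wedge1}\int_0^{1-h}\|g(u+h)-g(u)\|^2du.\tag{2.2}$$

A *slicing* $\pi$ is a partition of $\{1,\ldots,n\}$ into intervals $I$ of size $|I|\ge2$. Its *cuts* are the right endpoints other than $n$. Let $\Pi(a,b)$ be the set of slicings with all sizes in $[a,b]$. Let $\pi_c$ have its cuts at the multiples of $c$ not exceeding $n-c$, so that the last slice absorbs the remainder. With $\bar x_I$ the mean over $I$ and $w_I=|I|/(|I|-1)$, set

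$$\Lambda_n(\pi)=\frac1n\sum_{I\in\pi}w_I\sum_{i\in I}(x_i-\bar x_I)(x_i-\bar x_I)^\top,\qquad D_n(\pi)=\sqrt n\{\Lambda_n(\pi)-\Lambda\}.\tag{2.3}$$

When $c$ divides $n$, $\Lambda_n(\pi_c)$ is the estimator of Zhu and Ng. Their limit for $c\to\infty$ is the Gaussian matrix $W$ defined by

$$W_n=n^{-1/2}\sum_{i=1}^n(\varepsilon_i\varepsilon_i^\top-\Lambda)\xrightarrow{L}W.$$

A *menu* is a nonempty set of slicings, which may depend on $U_1,\ldots,U_n$. A *rule* $\hat\pi$ picks a member of the menu by any measurable use of the whole sample.

**Theorem 1.** *Let $a,b,N$ be integers depending on $n$, with $4\le2a\le b\le n/2$ and $N\ge1$; the value $N=\infty$ is allowed. Call a menu admissible if it lies in $\Pi(a,b)$ and has at most $N$ members. Put*

$$L=\min\{\log 2N,\ n/a\},\qquad \delta_n=(L/a)^{1/2},\qquad \rho_n=\sqrt n\,\omega^2(b/n).\tag{2.4}$$

(i) *For every sequence of admissible menus $\mathcal F$,*

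$$\max_{\pi\in\mathcal F}\|D_n(\pi)-W_n\|=O_p(\delta_n+\rho_n)+o_p(\rho_n^{1/2}).\tag{2.5}$$

(ii) *$D_n(\hat\pi)=O_p(1)$ for all sequences of admissible menus and rules if and only if $\delta_n+\rho_n=O(1)$.*

(iii) *$D_n(\hat\pi)\xrightarrow{L}W$ for all sequences of admissible menus and rules if and only if $\delta_n+\rho_n\to0$.*

For $N=1$ there is no selection, and the condition in (iii) is $a\to\infty$ and $\rho_n\to0$. For $a=O(\sqrt n)$, the condition $\delta_n\to0$ reads $\log 2N=o(a)$. Thus almost exponentially many slicings may be compared, although only four moments are assumed.

For $N=\infty$ the search is unrestricted and $\delta_n=\sqrt n/a$. The slices must then be much larger than $\sqrt n$, which is outside the range treated by Zhu and Ng. If $g$ is Lipschitz and not constant, then $\omega(t)\asymp t$, and the exact conditions are $a/\sqrt n\to\infty$ and $b=o(n^{3/4})$.

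The necessity statements concern validity for all menus and rules. A particular menu can do better, as the menu of equal slicings does.

**Theorem 2.** *Let $b\le n$, $b\to\infty$ and $\sqrt n\,\omega^2(b/n)\to0$. Then, in the space of convergent matrix sequences with the supremum norm,*

$$\{D_n(\pi_{c\wedge b})\}_{c\ge2}\xrightarrow{L}\{W+G_c\}_{c\ge2}.$$

*Here $\{G_c\}$ is a centered Gaussian sequence independent of $W$, and for $c\le c'$,*

$$\mathrm{Cov}(G_{c,rs},G_{c',tu})=\frac{c-1-\{c^2-\gcd(c,c')^2\}/(3c')}{(c-1)(c'-1)}\,E(V_{rt}V_{su}+V_{ru}V_{st}).\tag{2.6}$$

*For every data-dependent $\hat c\in\{2,\ldots,b\}$ we have $D_n(\pi_{\hat c})=O_p(1)$. If $\hat c\to\infty$ in probability, then $D_n(\pi_{\hat c})\xrightarrow{L}W$.*

Since $\omega(st)\le(1+s)\omega(t)$, such a sequence $b$ exists exactly when $\omega(t)=o(t^{1/4})$.

For continuous $y$, Theorem 2 covers Theorems 1 and 2 of Zhu and Ng, with their tail condition read in both tails. Indeed, suppose that their conditions hold with variation order $r$ and moment order $q\ge4$, and put $s=\max(2r,2/q)$. Along any progression of step $h$ in $[h,1-h]$, the norms of the increments of $g$ sum to $o(h^{-r})+o(h^{-1/q})$, uniformly in the starting point. By Hölder's inequality the two ends of the integral in (2.2) contribute $o(h^{1-2/q})$. Hence $\omega^2(h)=o(h^{1-s})$.

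Their first theorem has $s=1/2$, and its condition on $V$ is not needed. Their second allows $c=O(n^\alpha)$ with $\alpha=1/2-s$, whereas Theorem 2 allows $c=O(n^{2\alpha/(1+2\alpha)})$.

At $c=c'$, formula (2.6) also corrects their (2.7) for $p>1$, which has $2V_{rs}V_{tu}$ in place of $V_{rt}V_{su}+V_{ru}V_{st}$. For example, let $x\sim N(0,I_2)$ be independent of $y$. The Wishart law gives the off-diagonal entry the asymptotic variance $c/(c-1)$, while their formula gives $1$.

We next consider least squares slicing. Given $V$, let $\mathcal B(t)$ be a Brownian motion in $R^p$ with covariance $tV$. For integers $T\ge1$ define

$$K_T=E\sup\sum_k\left\{\frac{\|\mathcal B(t_k)-\mathcal B(t_{k-1})\|^2}{t_k-t_{k-1}}-\mathrm{tr}\,V\right\},\qquad \kappa=\lim_{T\to\infty}\frac{K_T}{T}.\tag{2.7}$$

The supremum is over partitions of $[0,T]$ with all gaps at least one. The sequence $K_T$ is superadditive, so the limit exists and equals $\sup_TK_T/T$.

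**Theorem 3.** *Let $a\to\infty$, $a=o(n)$ and $\sqrt n\,\omega^2(a/n)\to0$. Let $\hat\pi$ minimize $\mathrm{tr}\,\Lambda_n(\pi)$ over $\Pi(a,n)$. Then $0<\kappa<\infty$ and*

$$\mathrm{tr}\,D_n(\hat\pi)=\mathrm{tr}\,W_n-\kappa\sqrt n/a+o_p(1+\sqrt n/a).\tag{2.8}$$

*Moreover, $D_n(\hat\pi)\xrightarrow{L}W$ if and only if $a/\sqrt n\to\infty$.*

At $a\sim\tau\sqrt n$ the trace is therefore asymptotically normal with mean $-\kappa/\tau$. For $a=o(\sqrt n)$, root $n$ consistency is lost.

Finally, let $\lambda_i$ and $\gamma_i$ be the ordered eigenvalues and orthonormal eigenvectors of $\Lambda$. Let $\hat\lambda_i$ and $\hat\gamma_i$ be those of $\Lambda_n(\hat\pi)$, with $\hat\gamma_i^\top\gamma_i\ge0$.

**Corollary.** *In each case above where $D_n(\hat\pi)\xrightarrow{L}W$, all the $\hat\lambda_i$ are root $n$ consistent. If $\lambda_i$ is simple, then*

$$\sqrt n(\hat\lambda_i-\lambda_i)\xrightarrow{L}\gamma_i^\top W\gamma_i,\qquad \sqrt n(\hat\gamma_i-\gamma_i)\xrightarrow{L}\sum_{l\ne i}\frac{\gamma_l\gamma_l^\top W\gamma_i}{\lambda_i-\lambda_l}.$$

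## 3. Proofs

Constants $C$ may depend on $p$ and on the law of $(y,x)$. Write $E_U$ for expectation given $U_1,\ldots,U_n$. Conditionally, the $\varepsilon_i$ are independent and centered. Put $g_i=g(U_i)$, $V_i=V(U_i)$, $\mu_i=E_U\|\varepsilon_i\|^4$ and $S_I=\sum_{i\in I}\varepsilon_i$. A bar denotes an average over an interval. By (2.1), $\mu^*=\max_i\mu_i=o_p(n)$.

As in Hsing and Carroll (1992) and Zhu and Ng (1995), we substitute $x_i=g_i+\varepsilon_i$. This gives

$$D_n(\pi)=W_n+n^{-1/2}\{\Theta(\pi)+X(\pi)+X(\pi)^\top-Q(\pi)\},\tag{3.1}$$

where

$$\Theta(\pi)=\sum_{I\in\pi}w_I\sum_{i\in I}(g_i-\bar g_I)(g_i-\bar g_I)^\top,\qquad X(\pi)=\sum_{I\in\pi}w_I\sum_{i\in I}(g_i-\bar g_I)\varepsilon_i^\top,$$

$$Q(\pi)=\sum_{I\in\pi}Q_I,\qquad Q_I=\frac1{|I|-1}\sum_{i,j\in I,\ i\ne j}\varepsilon_i\varepsilon_j^\top.$$

Let $B_I=\sum_{i\in I}\|g_i-\bar g_I\|^2$ and $B(\pi)=\mathrm{tr}\,\Theta(\pi)$. Then $\|\Theta(\pi)\|\le B(\pi)$ and $\sum B_I\le B(\pi)\le2\sum B_I$. Also $\sum_kB_{I_k}\le B_J$ for disjoint $I_k\subset J$.

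We repeatedly use the Burkholder inequality, combined with Minkowski's: for martingale differences $z_i$,

$$\Big(E\max_k\Big\|\sum_{i\le k}z_i\Big\|^4\Big)^{1/2}\le C\sum_i(E\|z_i\|^4)^{1/2}.\tag{3.2}$$

The first lemma concerns the curve. Let $\Omega(d)$ be the maximum of $\sum_kB_{I_k}$ over families of disjoint intervals of size at most $d$, and let

$$\Psi(d)=d^{-1}\sum_{0<j-i\le d}\|g_i-g_j\|^2.$$

**Lemma 1.** *The following hold for $g$, and for any other square integrable function with its own modulus.*

(i) *$E\Omega(d)\le Cn\omega^2(d/n)$. In particular, $\Omega(d)=o_p(n)$ if $d=o(n)$.*

(ii) *$E\Psi(d)\ge C^{-1}n\omega^2(d/n)$ for $d\le n$.*

(iii) *If $g\in L^4$, then $\mathrm{Var}\,\Psi(d)=O(n)$, and $\mathrm{Var}\,\Psi(d)=o(n)$ if $d=o(n)$.*

**Proof.** Let $\Delta(h)$ be the integral in (2.2). Counting the sample points between two given ones yields

$$E\Psi(d)=\frac{n(n-1)}d\int_0^1\Delta(h)\,P\{\mathrm{Bin}(n-2,h)<d\}\,dh.\tag{3.3}$$

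The probability equals $P(\upsilon>h)$, where $\upsilon\sim\mathrm{Beta}(d,n-1-d)$ if $d\le n-2$ and $\upsilon=1$ otherwise. We have $E\upsilon^k\le C(d/n)^k$ for $k=1,3$, and $\Delta(h)\le(1+nh/d)^2\omega^2(d/n)$. Hence $E\Psi(d)\le Cn\omega^2(d/n)$.

For (i) we may take $d\le n$. Every interval of size at most $d$ lies in a window $J=(kd,(k+2)d]\cap[1,n]$ with $0\le k<\lfloor n/d\rfloor$. These windows have size at least $d$ and cover each index at most twice. Since

$$|J|B_J=\sum_{i<j\in J}\|g_i-g_j\|^2,\tag{3.4}$$

we get $\Omega(d)\le4\Psi(2d)$. Continuity of translation in $L^2$ gives the last assertion of (i).

For (ii) put $t=d/(2n)$. By Markov's inequality the probability in (3.3) is at least $1/2$ for $h\le t$. We now use the standard comparison with the averaged modulus (DeVore and Lorentz (1993)). For $h,s\le t/3$, pass from $u$ to $u+h$ through $u+h+s$ if $u\le1/2$, and through $u-s$ otherwise. This gives $\Delta(h)\le4\Delta(s)+4\Delta(s+h)$. Averaging over $s$ gives $\omega^2(t/3)\le24t^{-1}\int_0^t\Delta$, and (ii) follows.

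For (iii), deleting one observation removes at most $2d$ pairs from $\Psi(d)$. It adds at most $d$ pairs, namely those at rank distance $d+1$ that straddle it. The inequality of Efron and Stein (1981) and Cauchy–Schwarz give

$$\mathrm{Var}\,\Psi(d)\le E\Big\{\frac6d\sum_{0<j-i\le d}\|g_i-g_j\|^4+3\sum_{j-i=d+1}\|g_i-g_j\|^4\Big\}.$$

Each index carries total weight at most $18$, so the right side is at most $Cn\int\|g\|^4$. It is $o(n)$ if $d=o(n)$ and $g$ is continuous on $[0,1]$. Approximation in $L^4$ extends this to general $g$. □

The second lemma bounds the sum of squared slice terms over all slicings at once. Its dyadic covering is familiar from the study of square variation; see Lewko and Lewko (2011). For an interval $J$ put

$$M_J^2=|J|^{-1}\Big(\max_{I\subset J}\|S_I\|^2+\sum_{i\in J}\|\varepsilon_i\|^2\Big),\qquad \Gamma_a=\max_{\pi\in\Pi(a,n)}\sum_{I\in\pi}\|Q_I\|^2,$$

where the first maximum is over subintervals.

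**Lemma 2.** *We have $E_UM_J^4\le C\bar\mu_J$, $\ E\sum_{J\in\pi_d}(M_J^2+M_J^4)\le Cn/d$ and $E\Gamma_a\le Cn/a$.*

**Proof.** The first bound follows from (3.2) and Cauchy–Schwarz, and it implies the second.

A slice with $2^{k-1}<|I|\le2^k$ lies in a window $J=(j2^k,(j+2)2^k]\cap[1,n]$ of size greater than $2^{k-1}$, and then $\|Q_I\|\le4M_J^2$. A window contains at most three disjoint slices of this size. The sum of $EM_J^4$ over these windows is at most $Cn2^{-k}$. Summing over $2^k\ge a$ proves the third bound. □

The third lemma uses the self-normalization of symmetric sums (Efron (1969)) after symmetrization, in the spirit of Panchenko (2003).

**Lemma 3.** *Let $\pi$ range over at most $N$ indices. For each $\pi$, let $(Z_{\pi k})_k$ be at most $H$ independent centered $p\times p$ matrices. Then*

$$E\max_\pi\Big\|\sum_kZ_{\pi k}\Big\|\le C\Big\{\min(\log2N,H)\ E\max_\pi\sum_k\|Z_{\pi k}\|^2\Big\}^{1/2}.$$

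**Proof.** It suffices to treat one entry. Let $Z'$ be an independent copy of the whole array and put $Y=Z-Z'$. By Jensen's inequality the left side is at most $E\max_\pi|\sum_kY_{\pi k}|$.

Put $r_\pi=\sum_kY_{\pi k}/(\sum_kY_{\pi k}^2)^{1/2}$, with $0/0=0$. For fixed $\pi$ the $Y_{\pi k}$ are independent and symmetric. Given their absolute values, Hoeffding's inequality yields $P(|r_\pi|>t)\le2e^{-t^2/2}$. Also $r_\pi^2\le H$. Thus $E\max_\pi r_\pi^2\le C\min(\log2N,H)$, and Cauchy–Schwarz finishes the proof. □

The cross term is harder, because large values of $V$ may occur where $g$ oscillates. We first remove from $X(\pi)$ a part that does not depend on $\pi$:

$$\ell_d=\sum_{J\in\pi_d}\sum_{i\in J}(g_i-\bar g_J)\varepsilon_i^\top.$$

Since $E_U\|\ell_d\|^2\le\sqrt{\mu^*}\,\Omega(2d)$,

$$\|\ell_d\|=o_p(n^{1/4})\,\Omega(2d)^{1/2}.\tag{3.5}$$

We have $X(\pi)-\ell_d=\sum Z_{IJ}$, summed over the pairs $I\in\pi$, $J\in\pi_d$ that intersect, where

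$$Z_{IJ}=w_I(\bar g_J-\bar g_I)S_{I\cap J}^\top+\frac1{|I|-1}\sum_{i\in I\cap J}(g_i-\bar g_J)\varepsilon_i^\top.$$

For fixed $\pi$ these terms are conditionally independent and centered.

Let $J^+$ be the union of $J$ and its neighbours in $\pi_d$, so that $|J^+|\le4d$. Put

$$t_{IJ}=B_{J^+}+\sum_{i\in I\cap J^+}\|g_i-\bar g_I\|^2.$$

Either $I\subset J^+$ or $I$ contains a neighbour of $J$, so $|I\cap J^+|\ge|I|\wedge d$. Moreover,

$$\sum_{i\in J^+}\|g_i-\bar g_J\|^2\le(1+|J^+|/|J|)B_{J^+}\le5B_{J^+}.$$

Summing $\|\bar g_J-\bar g_I\|^2\le2\|g_i-\bar g_J\|^2+2\|g_i-\bar g_I\|^2$ over $i\in I\cap J^+$ gives $(|I|\wedge d)\|\bar g_J-\bar g_I\|^2\le10t_{IJ}$. The sets $J^+$ split into three disjoint families. Hence

$$\|Z_{IJ}\|^2\le C\frac d{|I|\wedge d}\,t_{IJ}M_J^2,\qquad \sum_JB_{J^+}\le3\Omega(4d).\tag{3.6}$$

**Lemma 4.** *Let $\mathcal F\subset\Pi(a,n)$ be a menu with at most $N$ members, and define $\delta_n$ by (2.4). Then*

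$$E\max_{\pi\in\mathcal F}\|Q(\pi)\|\le C\sqrt n\,\delta_n.$$

*There is also a random variable $\xi\ge0$ with $E\xi\le Cn^{1/4}\delta_n^{1/2}$ such that*

$$\|X(\pi)-\ell_a\|\le\xi\{B(\pi)+\Omega(4a)\}^{1/2}\quad\text{for all }\pi\in\mathcal F.$$

**Proof.** The first bound follows from Lemma 2 and from Lemma 3, applied conditionally with $H=n/a$.

For the second take $d=a$. Each $J$ meets at most three slices of $\pi$. Thus

$$t(\pi):=\sum t_{IJ}\le9\Omega(4a)+3B(\pi),\qquad \sum_{I,J}M_J^4\le\Gamma':=3\sum_{J\in\pi_a}M_J^4.$$

Slicings with $t(\pi)=0$ have $X(\pi)=\ell_a$ and can be ignored. Call a pair large if $t_{IJ}>t(\pi)/L$, and small otherwise. This classification depends only on $\pi$ and the $U_i$.

There are at most $L$ large pairs. By (3.6) and Hölder's inequality,

$$t(\pi)^{-1/2}\sum_{\rm large}\|Z_{IJ}\|\le C(L\Gamma')^{1/4}.$$

For the small pairs $\sum t_{IJ}^2\le t(\pi)^2/L$, so Cauchy–Schwarz gives

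$$t(\pi)^{-1}\sum_{\rm small}\|Z_{IJ}\|^2\le C(\Gamma'/L)^{1/2}.$$

Apply Lemma 3 conditionally to the small terms $Z_{IJ}/t(\pi)^{1/2}$, of which there are at most $3n/a$. Combining the two parts,

$$E\max_\pi\frac{\|X(\pi)-\ell_a\|}{t(\pi)^{1/2}}\le C(L\,E\Gamma')^{1/4}\le C(Ln/a)^{1/4}=Cn^{1/4}\delta_n^{1/2}.\qquad\square$$

The next lemma shows that the first bound of Lemma 4 is attained for every distribution. Number the coordinates so that $\Lambda_{11}>0$.

**Lemma 5.** *If $L\to\infty$, there are nonrandom menus $\mathcal F\subset\Pi(a,2a)$ with at most $N$ members and a constant $c_0>0$ such that*

$$P\Big\{\max_{\mathcal F}Q_{11}(\pi)-\min_{\mathcal F}Q_{11}(\pi)\ge c_0\sqrt n\,\delta_n\Big\}\to1.$$

**Proof.** Note that $a=o(n)$. Call the first $H=\lfloor n/(2a)\rfloor-1$ slices of $\pi_{2a}$ cells, and slice the rest as in $\pi_a$. Let $k=\min(\lfloor\log_2N\rfloor,H)$, so that $k\asymp L$. Divide the cells into $k$ groups of at most $2H/k$ cells each. In each group, either keep all cells whole or halve them all. This defines a menu of $2^k\le N$ slicings.

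Let $\zeta_J$ be the change in $Q_{11}$ caused by halving cell $J$. The range of $Q_{11}$ over the menu is

$$R=\sum_{\rm groups}\Big|\sum_{J\in\rm group}\zeta_J\Big|.$$

Here $\zeta_J=\sum_{i\ne j\in J}u_{ij}\varepsilon_{i1}\varepsilon_{j1}$, with symmetric coefficients satisfying $1/(2a)\le|u_{ij}|\le2/a$. Applying (3.2) to the outer and inner sums of $2\sum_j\varepsilon_{j1}\sum_{i<j}u_{ij}\varepsilon_{i1}$ gives

$$E_U\zeta_J^2\le(E_U\zeta_J^4)^{1/2}\le C\bar\mu_J.\tag{3.7}$$

Choose $v>0$ with $\alpha_0=P(V_{11}>v)>0$. Let $f_J$ be the proportion of $i\in J$ with $V_{i,11}>v$. The law of large numbers gives $\sum f_J=\alpha_0H+o_p(H)$. Lemma 1(i), applied to the indicator function, gives $\sum f_J(1-f_J)=o_p(H)$. Hence at least $\alpha_0H-o_p(H)$ cells have $f_J\ge1/2$. For these cells,

$$E_U\zeta_J^2=2\sum_{i\ne j}u_{ij}^2V_{i,11}V_{j,11}\ge v^2/4.$$

Call such a cell good if also $\bar\mu_J\le4E\|\varepsilon\|^4/\alpha_0$. By the law of large numbers for the $\mu_i$, at least $\alpha_0H/2$ cells are good with probability tending to one.

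Suppose that a group has $s\ge1$ good cells, and let $Y$ be the sum of their $\zeta_J$. Then $E_UY^2\ge sv^2/4$, and $E_UY^4\le Cs^2$ by (3.2) and (3.7). Hölder's inequality gives

$$E_U|Y|\ge\frac{(E_UY^2)^{3/2}}{(E_UY^4)^{1/2}}\ge C^{-1}\sqrt s\ge C^{-1}s\,(2H/k)^{-1/2}.$$

Adding the other independent centered terms of the group cannot decrease this expectation. Thus $E_UR\ge C^{-1}\sqrt{kH}$ with probability tending to one.

By independence of the groups and (3.7), the conditional variance of $R$ is at most $C\sum\bar\mu_J=O_p(H)$. Since $k\to\infty$ and $kH\asymp n\delta_n^2$, Chebyshev's inequality completes the proof. □

**Lemma 6.** *For fixed $k$, with no condition on $\omega$,*

$$(W_n,n^{-1/2}Q(\pi_2),\ldots,n^{-1/2}Q(\pi_k))\xrightarrow{L}(W,G_2,\ldots,G_k).$$

**Proof.** We use the conditioning argument of Hsing and Carroll (1992). Split $W_n$ into $n^{-1/2}\sum(V_i-\Lambda)$ and $W_n'=n^{-1/2}\sum(\varepsilon_i\varepsilon_i^\top-V_i)$. The first part depends only on the $U_i$ and is asymptotically normal.

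Both $\sqrt nW_n'$ and the $Q(\pi_c)$ are sums of conditionally independent centered terms over the blocks $J\in\pi_{k!}$. Each term is bounded by $C_k\max_{i\in J}(\|\varepsilon_i\|^2+\|V_i\|)$. Since $\|\varepsilon\|^2+\|V\|$ is square integrable, the last block is negligible and the conditional Lindeberg sums tend to zero in mean.

The conditional covariance of $W_n'$ converges by the law of large numbers. Its conditional covariance with each $Q(\pi_c)$ is zero. Apart from the last block, the conditional covariance of $Q_{rs}(\pi_c)$ and $Q_{tu}(\pi_{c'})$ is

$$\frac1{(c-1)(c'-1)}\sum(V_{i,rt}V_{j,su}+V_{i,ru}V_{j,st}),$$

summed over the ordered pairs $i\ne j$ that share a slice in both slicings. By Lemma 1(i) for $V$ and Cauchy–Schwarz, replacing each $V_i$ by its block average changes this by $o_p(n)$. The same holds for $\sum_i(V_{i,rt}V_{i,su}+V_{i,ru}V_{i,st})$, which obeys the law of large numbers. It therefore remains to count the pairs.

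Let $c\le c'$ and $h=\gcd(c,c')$. In a period of length $cc'/h$, the slices of $\pi_c$ contain $(c-1)cc'/h$ ordered pairs. The cuts of $\pi_{c'}$ split distinct slices of $\pi_c$, once at each of the offsets $h,2h,\ldots,c-h$. This removes

$$2\sum_{j<c/h}jh(c-jh)=\frac{c(c^2-h^2)}{3h}$$

pairs, which gives (2.6).

The conditional characteristic function of $W_n'$ and the $n^{-1/2}Q(\pi_c)$ thus converges in probability to a nonrandom Gaussian one. Joint convergence with the first part follows. □

**Proof of Theorem 1.** On $\Pi(a,b)$ we have $B(\pi)+\Omega(4a)\le3\Omega(2b)=O_p(\sqrt n\rho_n)$. By (3.1), (3.5) and Lemma 4,

$$\max_{\pi\in\mathcal F}\|D_n(\pi)-W_n+n^{-1/2}Q(\pi)\|=O_p\big(\rho_n+\sqrt{\rho_n\delta_n}\big)+o_p(\rho_n^{1/2}).\tag{3.8}$$

Together with the bound on $Q$ in Lemma 4, this proves (i) and the sufficiency in (ii) and (iii).

For necessity, first let $\pi\in\Pi(a,b)$ be nonrandom. Since $E_U\|X(\pi)\|^2\le2\sqrt{\mu^*}B(\pi)$, we have $2|\mathrm{tr}\,X(\pi)|\le B(\pi)/2+o_p(\sqrt n)$. Therefore

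$$\mathrm{tr}\,D_n(\pi)\ge\mathrm{tr}\,W_n-n^{-1/2}\mathrm{tr}\,Q(\pi)+\tfrac12n^{-1/2}B(\pi)-o_p(1).\tag{3.9}$$

Here $n^{-1/2}Q(\pi)=O_p(a^{-1/2})$, by Lemma 4 with $N=1$.

Put $c=\lfloor b/2\rfloor$ and $d=\lfloor c/2\rfloor$, so that $d\asymp b$. Let $\pi'$ have cuts at $c+d,2c+d,\ldots$, up to $n-c$. Both $\pi_c$ and $\pi'$ lie in $\Pi(a,b)$. Any two indices at distance at most $d$ share a slice in one of them. By (3.4),

$$\Psi(d)\le6\{B(\pi_c)+B(\pi')\}.\tag{3.10}$$

Suppose that every rule is root $n$ consistent. Then (3.9) and (3.10) give $\Psi(d)=O_p(\sqrt n)$. By Lemma 1(iii), $E\Psi(d)=O(\sqrt n)$, and by Lemma 1(ii), $\rho_n=O(1)$.

If $\delta_n\to\infty$ along a subsequence, then $L\to\infty$ there. Let $\hat\pi^+$ and $\hat\pi^-$ maximize and minimize $D_{n,11}$ over the menu of Lemma 5. By (3.8), with probability tending to one,

$$D_{n,11}(\hat\pi^+)-D_{n,11}(\hat\pi^-)\ge c_0\delta_n/2.\tag{3.11}$$

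This contradicts tightness and proves (ii).

Now suppose that every rule has limit $W$. By (ii), $\rho_n$ and $\delta_n$ are bounded. We use the following fact. If $Y_n$ and $Y_n'$ have the same limit law and $Y_n'\ge Y_n-o_p(1)$, then $Y_n'-Y_n=o_p(1)$. It follows from $E(\arctan Y_n'-\arctan Y_n)\to0$ and tightness.

First, $a\to\infty$. Otherwise $a$ is constant along a subsequence. By (3.9) and Lemma 6, $\mathrm{tr}\,W$ would then stochastically dominate $\mathrm{tr}(W-G_a)$. This is impossible, since both are centered normal and the variance of the latter is larger by $2E\,\mathrm{tr}(V^2)/(a-1)>0$.

Second, $\rho_n\to0$. This is trivial if $g$ is almost everywhere constant. Otherwise $\omega(t)>0$ for all $t>0$, so boundedness of $\rho_n$ forces $b=o(n)$. Since $a\to\infty$, the fact above, (3.9) and (3.10) give $\Psi(d)=o_p(\sqrt n)$. Lemma 1(iii) and (ii) then give $\rho_n\to0$.

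Third, suppose that $\delta_n$ has a positive limit along a subsequence. Then $L=a\delta_n^2\to\infty$, and (3.11) holds again because $\rho_n\to0$. This contradicts the same fact, and (iii) is proved. □

**Proof of Theorem 2.** For each $j\ge1$ with $2^j\le b$, apply Lemma 4 to the menu $\{\pi_c:2^j\le c<2^{j+1},\ c\le b\}$, with $a=N=2^j$. The corresponding value of $\delta_n$ is at most $C(j2^{-j})^{1/2}$. These numbers and their square roots are summable. Since $B(\pi_c)\le2\Omega(2b)$ and $\Omega(4b)=o_p(\sqrt n)$, we obtain

$$\lim_{k\to\infty}\limsup_{n\to\infty}E\max_{k<c\le b}n^{-1/2}\|Q(\pi_c)\|=0\tag{3.12}$$

and

$$\max_{c\le b}\|X(\pi_c)\|\le\max_{2^j\le b}\|\ell_{2^j}\|+o_p(\sqrt n).$$

The slicings $\pi_{2^j}$ are nested. Put $s_j=\sum_{J\in\pi_{2^j}}B_J\le\Omega(2b)$, with $s_0=0$ and $\ell_1=0$. By Pythagoras' theorem, the coefficient arrays of $\ell_{2^j}$ and $\ell_{2^k}$ are at squared distance $|s_k-s_j|$. Hence (3.2) gives

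$$E_U\|\ell_{2^k}-\ell_{2^j}\|^4\le C\mu^*(s_k-s_j)^2.$$

We use the following case of Theorem 12.2 of Billingsley (1968). If $Y_0=0$ and $E|Y_k-Y_j|^4\le(u_k-u_j)^2$ for $0=u_0\le\cdots\le u_l$, then $P(\max_j|Y_j|\ge t)\le Cu_l^2/t^4$. Applied conditionally to each entry, it gives

$$\max_j\|\ell_{2^j}\|=O_p\{(\mu^*)^{1/4}\Omega(2b)^{1/2}\}=o_p(\sqrt n).$$

Thus $D_n(\pi_c)=W_n-n^{-1/2}Q(\pi_c)+o_p(1)$ uniformly in $c\le b$. The entries of $G_c$ are Gaussian with variance $O(1/c)$, so $G_c\to0$ almost surely. Lemma 6 and (3.12) now give convergence in the supremum norm to $\{W-G_c\}$, which has the law of $\{W+G_c\}$. The assertions about $\hat c$ follow from the uniform expansion and (3.12). □

**Proof of Theorem 3.** Fix an integer $T\ge2$, and put $d=Ta$ and $H=\lfloor n/d\rfloor$. Constants depending on $T$ are written $C_T$. Let $R_n$ be the maximum of $\mathrm{tr}\,Q(\pi)$ over $\Pi(a,n)$. Let $R_{n,T}$ be the maximum over those members that refine $\pi_d$.

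*Step 1: localization.* Given $\pi\in\Pi(a,n)$, insert the cuts of $\pi_d$ and delete all other cuts at distance less than $a$ from them. The result lies in $\Pi(a,n)$ and refines $\pi_d$. Each insertion entails at most two deletions, so the two slicings differ in at most $9n/d$ slices. By Cauchy–Schwarz,

$$0\le R_n-R_{n,T}\le C(n\Gamma_a/d)^{1/2}.$$

Put $A=\sum_{J\in\pi_d}M_J^2$. Lemma 2 then gives

$$E(R_n-R_{n,T}+A)\le CT^{-1/2}n/a.\tag{3.13}$$

*Step 2: the Brownian limit.* We show that

$$(a/n)R_{n,T}\xrightarrow{p}K_T/T.\tag{3.14}$$

Write $R_{n,T}=\sum_{J\in\pi_d}R_J$, where $R_J$ is the maximum within $J$. These terms are conditionally independent, and $|R_J|\le C_TM_J^2$. The conditional variance of their sum is therefore $O_p(H)$, and it suffices to prove $H^{-1}\sum E_UR_J\to K_T$ in probability.

Let $\theta$ be an independent uniform variable, and let $J_\theta$ be block number $\lceil\theta H\rceil$. For every integrable $f$,

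$$E\,|J_\theta|^{-1}\sum_{i\in J_\theta}\|f(U_i)-f(\theta)\|\to0.$$

For $f$ continuous on $[0,1]$ this follows from $d=o(n)$ and the Glivenko–Cantelli theorem. It extends to all $f$ because the left side is at most $3\int\|f\|$. Apply it to $V$ and to $u\mapsto E(\|\varepsilon\|^4|U=u)$. Every subsequence then has a further subsequence along which both averages tend to zero almost surely.

Along it, condition on the $U_i$ and $\theta$, and index $J_\theta$ from its left end. Eventually $J_\theta$ is not the last block, so it has size $Ta$. Uniformly in $t\le T$ we have $a^{-1}\sum_{i\le at}V_i\to tV(\theta)$. Also $a^{-2}\sum_{i\le Ta}\mu_i\to0$. The invariance principle for triangular arrays and Kolmogorov's inequality give, in the uniform topology on $[0,T]$,

$$\Big(a^{-1/2}\sum_{i\le at}\varepsilon_i,\ a^{-1}\sum_{i\le at}\|\varepsilon_i\|^2\Big)\xrightarrow{L}\big(\mathcal B(t),\ t\,\mathrm{tr}\,V(\theta)\big),$$

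where $\mathcal B(t)$ has covariance $tV(\theta)$.

Now $\mathrm{tr}\,Q_I=(\|S_I\|^2-\sum_I\|\varepsilon_i\|^2)/(|I|-1)$. The block has at most $T$ slices, and the rounding $t\mapsto\lfloor at\rfloor$ maps gaps of at least one to gaps of at least $a$. By the continuous mapping theorem, $R_{J_\theta}$ converges in conditional law to the supremum in (2.7) with $V=V(\theta)$.

Its conditional second moment is at most $C_T\bar\mu_{J_\theta}$, which is bounded along the subsequence. So the conditional means converge, and hence they converge in probability along the full sequence. They are bounded in $L^2$, so they also converge in $L^1$. Integrating over $\theta$ proves (3.14).

Since $E|R_{n,T}|\le CE(n\Gamma_a/a)^{1/2}\le Cn/a$, (3.14) and Fatou's lemma give $\kappa<\infty$. The interval $[0,2]$ has just two allowed partitions. Comparing them gives $K_2=E(z^\top Vz-\mathrm{tr}\,V)^+$, with $z$ standard normal and independent of $V$. Thus $\kappa\ge K_2/2>0$.

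*Step 3: the terms involving the curve.* We apply (3.6) with $d=Ta$ to any $\pi\in\Pi(a,n)$. Each $J$ meets at most three slices of size at least $d$, and for such slices $\sum t_{IJ}\le9\Omega(4d)+3B(\pi)$. Each $J$ meets at most $2T+2$ shorter slices. Their $B_I$ sum to at most $\Omega(d)$, so for them $\sum t_{IJ}\le C_T\Omega(4d)$. By Cauchy–Schwarz,

$$\|X(\pi)-\ell_d\|\le A^{1/2}\{CB(\pi)^{1/2}+C_T\Omega(4d)^{1/2}\}.$$

Since $\Omega(4d)=o_p(\sqrt n)$, this and (3.5) give, uniformly in $\pi$,

$$2|\mathrm{tr}\,X(\pi)|\le B(\pi)/2+CA+o_p(\sqrt n).$$

Let $\Xi=\sqrt n\,\mathrm{tr}\{D_n(\hat\pi)-W_n\}$. We bound $\Xi$ below by (3.1) at $\hat\pi$. We bound it above by (3.1) at the slicing that attains $R_{n,T}$, for which $B\le2\Omega(2d)$. This yields

$$-R_n+B(\hat\pi)/2-CA-o_p(\sqrt n)\le\Xi\le-R_{n,T}+CA+o_p(\sqrt n).\tag{3.15}$$

Combine (3.13)–(3.15), let $n\to\infty$ and then let $T\to\infty$. We obtain $\Xi=-\kappa n/a+o_p(\sqrt n+n/a)$, which is (2.8).

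Since $\kappa>0$, (2.8) rules out the limit $W$ unless $\sqrt n/a\to0$. Conversely, if $\sqrt n/a\to0$, then (3.13) and (3.15) give $B(\hat\pi)=o_p(\sqrt n)$. Lemma 4 with $N=\infty$, (3.5) and (3.1) then give $D_n(\hat\pi)=W_n+o_p(1)$. □

**Proof of the Corollary.** The first assertion follows from Weyl's inequality. A simple eigenvalue and its signed unit eigenvector are differentiable functions of a symmetric matrix, with the displayed linear maps as derivatives. The delta method gives the second assertion. □
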